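\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\II{\mathcal{I}}
\def\JJ{\mathcal{J}}
\def\FF{\mathcal{F}}
\def\NN{\mathcal{N}}
\def\UU{\mathcal{U}}
\def\init{\mathcal{E}}
\def\Id{\mathrm{Id}}
\def\one{\mathbf{1}}
\def\br{\bm{r}}
\def\eps{\varepsilon}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\title{Convergence of Stochastic Gradient Descent with Large Steps and without Replacement for Wide Two-Layer Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

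\begin{abstract}
Existing convergence guarantees for stochastic gradient descent (SGD) on over-parameterized physics-informed neural networks require unbiased mini-batches. For small batches, they also require a step size proportional to the smallest eigenvalue $\lambda$ of the limiting Gram matrix. We remove both restrictions for two-layer networks and the Poisson equation. For every batch size, SGD with unbiased sampling, residual-based sampling or random reshuffling converges linearly at any step size below $2/\kappa$, where $\kappa=O(d^2)$ uniformly in $\lambda$ and in the number of sampling points. The iteration count for small batches thereby drops from order $\lambda^{-2}$ to order $\lambda^{-1}$. Up to logarithmic factors, a width of order $\lambda^{-2}$ suffices, and the probability that the sampling fails decays exponentially in the width. Above a larger explicit width this probability is zero: the parameters converge for every sequence of mini-batches, and the limit fits each point that is sampled infinitely often. These results strengthen the SGD theorem of Jin and Wu \cite{JinWu} and answer their question on sampling without replacement.
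\end{abstract}

\maketitle

\section{Introduction}

Neural networks are now a common ansatz for the solutions of partial differential equations (PDEs). A physics-informed neural network (PINN) \cite{Raissi} is fitted by minimizing the squared residuals of the equation and of the boundary condition at finitely many points. This loss is nonconvex in the parameters. It is usually minimized by a stochastic method that shuffles the points, passes through them in mini-batches, and shuffles again.

Global convergence results for wide networks mostly rest on the neural tangent kernel \cite{Jacot}; see \cite{Du,Allen} for regression. Their central quantity is the smallest eigenvalue $\lambda$ of the limiting Gram matrix, which tends to zero as the number of points grows. For PINNs, Gao, Gu and Ng \cite{GaoGuNg} proved the linear convergence of gradient descent (GD). Xu et al \cite{Xu} allowed a step size independent of $\lambda$, so that GD needs of order $\lambda^{-1}$ iterations, and Lyu \cite{Lyu} treated general linear constraints.

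Jin and Wu \cite[Theorem 3.1]{JinWu} proved that stochastic gradient descent (SGD) converges linearly for two-layer PINNs and the Poisson equation. They require conditionally unbiased mini-batches and a width of order at least $\wt\delta^{-2}\lambda^{-4}$, where $\wt\delta$ is the probability that the sampling fails. Their argument supports step sizes of order $\lambda$ (see Remark \ref{rmk:compare}), and they list sampling without replacement as an open problem. Recently Gao \cite{Gao} analyzed Adam and SGD for the $\tanh$ activation with independent mini-batches. There the width is quadratic in $\lambda^{-1}$ and polynomial in $\wt\delta^{-1}$, and the step size is limited by the inverse of a variance factor, which is of order $\lambda^{-1}$ for small batches. In both works, SGD with small batches thus needs of order $\lambda^{-2}$ iterations.

More is known outside the PINN setting. Liu et al \cite{Aiming} obtained step sizes of order one for regression with wide networks, under independent sampling and with a width of high polynomial order in $\lambda^{-1}$ and $\wt\delta^{-1}$; see also \cite{Oymak}. Sampling without replacement has been analyzed at large step sizes for convex losses \cite{Nagaraj,Attia,ZLiu}. The global convergence results for nonconvex losses in \cite{NguyenTran,Fan} take a step size that shrinks with the length of an epoch.

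In this work we keep the network, the initialization and the activation class of \cite{JinWu}, and strengthen the theorem in three ways. First, we cover random reshuffling, with arbitrary batch sizes and with interior and boundary epochs of different lengths, as well as biased residual-based sampling. For all these schemes the step size may be chosen independently of $\lambda$, of the number of points and of the batch sizes, and of order $\lambda^{-1}$ iterations suffice. Second, the required width is at most of order $\lambda^{-2}\log(1/\wt\delta)$. Third, at larger widths we eliminate the randomness of the sampling altogether. A polynomial width suffices for all orders that visit the points regularly, and an explicit exponential width suffices for all orders.

The proofs use several known ideas. We measure progress by the distance to the set of global minimizers, as in \cite{Aiming}. We compare sampled and full losses by exchanging two mini-batches, which is the stability argument of \cite{Hardt,Nagaraj,Sherman,Attia}. The treatment of unrestricted orders is a nonlinear counterpart of the finite length theorem of G\"unt\"urk and Thao \cite{GT} for linear projections. The main difficulty is that an SGD step for a PINN is not nonexpansive, and the Gram matrix is controlled only near the initialization. We show that one scalar, the running sum of the mini-batch residual norms, controls both effects along every trajectory. Stopping this sum with a delay of one epoch makes the localization invariant under the exchange of mini-batches.

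Section \ref{sec:prelim} contains the setting and the estimates at initialization. Section \ref{sec:sgd} treats random sampling, Section \ref{sec:order} treats arbitrary orders, and Section \ref{sec:concl} discusses what remains open. All proofs are in the appendices. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. Constants hidden in $\lesssim$ depend only on the activation and the penalty parameter $\gamma$. The positive constants $C_\eps,c_\eps$ depend only on $\eps$. In informal statements of orders we omit logarithmic factors and powers of the dimension.

\section{Preliminary}\label{sec:prelim}

\subsection{Physics informed neural networks}

Let $\Omega\subset\R^d$ be a domain contained in the unit ball, and consider
\[
\Delta u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .
\]
With $\wt{\bm x}=(\bm x,1)\in\R^{d+1}$, the network of width $m$ is
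\[
\phi(\bm x;\theta)=\frac1{\sqrt m}\sum_{k=1}^m a_k\,\sigma(\bm w_k^\top\wt{\bm x}),\qquad
\theta=(\theta^{(1)},\dots,\theta^{(m)}),\quad \theta^{(k)}=(\bm w_k,a_k)\in\R^{d+2}.
\]
Both layers are trained, starting from $\theta_0$.

\begin{assumption}\label{ass:act}
{\rm(i)} The initial parameters are independent, with $\bm w_k(0)$ standard Gaussian in $\R^{d+1}$ and $a_k(0)$ uniform on $\{-1,1\}$.

{\rm(ii)} We have $\sigma\in C^3(\R)$, and there are $A\ge1$ and $\ell\ge0$ such that, for $j=0,1,2,3$ and all $M>0$,
\[
|\sigma^{(j)}(0)|\le A,\qquad |\sigma^{(j)}(z)-\sigma^{(j)}(z')|\le A(1+M^\ell)|z-z'|\quad\text{for }|z|,|z'|\le M .
\]
\end{assumption}

Part (ii) is the local Lipschitz condition of \cite{JinWu}. It holds for $\tanh$, $\sin$, sigmoid, softplus and $\mathrm{ReLU}^j$ with $j\ge4$. It fails for $\mathrm{ReLU}^3$, whose third derivative has a jump.

Fix points $\bm x_1,\dots,\bm x_{n_1}\in\Omega$ and $\bm y_1,\dots,\bm y_{n_2}\in\partial\Omega$, and a penalty parameter $\gamma>0$. Put $n=n_1+n_2$. The residuals and the empirical loss are
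\[
s_p(\theta)=\frac{\Delta\phi(\bm x_p;\theta)-f(\bm x_p)}{\sqrt{n_1}},\qquad
h_q(\theta)=\sqrt{\frac\gamma{n_2}}\big(\phi(\bm y_q;\theta)-g(\bm y_q)\big),\qquad
L(\theta)=\tfrac12\|\br(\theta)\|^2,
\]
where $\br=(\bm s,\bm h)\in\R^n$. Let $\bm v\in\R^n$ be the data vector with entries $f(\bm x_p)/\sqrt{n_1}$ and $\sqrt{\gamma/n_2}\,g(\bm y_q)$. Set $n(i)=n_1$ for $i\le n_1$ and $n(i)=n_2$ for $i>n_1$.

A mini-batch with $b_1\le n_1$ interior and $b_2\le n_2$ boundary indices is encoded by a diagonal matrix $U\in\R^{n\times n}$. Each occurrence of an interior index adds $n_1/b_1$ to its diagonal entry, and each occurrence of a boundary index adds $n_2/b_2$. More generally, we fix a finite family $\UU$ of diagonal matrices such that $\Id\in\UU$ and every $U\in\UU$ satisfies
\begin{equation}\label{eq:U}
U_{ii}\in\{0\}\cup[1,\infty),\qquad \sum_{i=1}^n\frac{U_{ii}}{n(i)}\le2 .
\end{equation}
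Let $J(\theta)\in\R^{n\times m(d+2)}$ be the Jacobian of $\br$, and write $\br_U=U^{1/2}\br$ and $J_U=U^{1/2}J$. The mini-batch loss is $\frac12\|\br_U\|^2$, and SGD with step size $\eta$ reads
\begin{equation}\label{eq:sgd}
\theta_{t+1}=T_{U_t}(\theta_t),\qquad T_U(\theta):=\theta-\eta J_U(\theta)^\top\br_U(\theta),\qquad U_t\in\UU .
\end{equation}
We write $L(t)=L(\theta_t)$, and say that step $t$ \emph{uses} the index $i$ if $(U_t)_{ii}\ne0$.

\subsection{The idea of convergence analysis}

Let $G(\theta)=J(\theta)J(\theta)^\top$ be the Gram matrix. Its mean at initialization, $G^\infty=\E[G(\theta_0)]$, does not depend on $m$.

\begin{assumption}\label{ass:gram}
The smallest eigenvalue $\lambda$ of $G^\infty$ is positive.
\end{assumption}

Sufficient conditions are given in \cite{Xu,JinWu,Lyu}. In \cite{JinWu}, the contributions of the two layers to $G^\infty$ are both assumed positive definite, with smallest eigenvalues $\lambda_{\bm w}$ and $\lambda_{\bm a}$. Then $\lambda\ge\lambda_\theta:=\lambda_{\bm w}+\lambda_{\bm a}$.

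The admissible step sizes are determined by
\[
\kappa:=\max_{U\in\UU}\|U^{1/2}G^\infty U^{1/2}\| .
\]
We show in Appendix \ref{app:prelim} that $\lambda\le\kappa\lesssim d^2$ and $n\lambda\lesssim d^2$, whatever the points and batch sizes are.

Define the mini-batch residual norm and two of its sums by
\[
\rho_t=\|\br_{U_t}(\theta_t)\|,\qquad P_t=\eta\sum_{j=0}^{t-1}\rho_j,\qquad W_{t_0,t}=\eta\sum_{j=t_0}^{t-1}\rho_j^2 .
\]
If $\br$ were affine with Gram matrix $G^\infty$, step $t$ would decrease the squared distance to any zero of $\br$ by at least $(2-\eta\kappa)\eta\rho_t^2$. For the network, this remains true up to a factor $1+\beta\eta\rho_t$, with $\beta$ of order $m^{-1/2}$. The product of these factors is at most $e^{\beta P_t}$, and each neuron moves by at most $\beta P_t$. We therefore have two tasks: to keep $\beta P_t$ small, and to show that $\rho_t^2$ is comparable to $L(t)$ on average. This leads to the following result, made precise in Theorems \ref{thm:sgd} and \ref{thm:order}.

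\begin{theorem}[informal statements]
Let Assumptions \ref{ass:act} and \ref{ass:gram} hold and let $\eta<2/\kappa$. With high probability over the initialization, the following hold.
\begin{itemize}
\item[(i)] If $m$ is at least of order $\lambda^{-2}\log(1/\wt\delta)$, then under unbiased sampling or random reshuffling the loss decays like $e^{-c\eta\lambda t}$ outside an event of probability $\wt\delta$. The constant $c$ depends only on $2-\eta\kappa$.
\item[(ii)] If $m$ exceeds a larger explicit threshold, then SGD converges to a global minimizer for every sequence of mini-batches that uses each index infinitely often.
\end{itemize}
\end{theorem}

\subsection{Static randomness}

Fix $\delta\in(0,1)$ and $\eps\in(0,\frac12]$, and define
\begin{gather*}
B=1+\sqrt{d+1}+2\sqrt{\log(4m/\delta)},\qquad H=C_1B^{\ell+3},\qquad \beta=\frac H{\sqrt m},\\
R^2=8\Big(n+\log\frac4\delta+\bm v^\top(G^\infty)^{-1}\bm v\Big).
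\end{gather*}
The constant $C_1=C_1(A,\ell,\gamma)$ is chosen in Appendix \ref{app:prelim}. The data term in $R^2$ is the complexity measure of Arora et al \cite{Arora}. In all cases,
\begin{equation}\label{eq:Rworst}
R^2\lesssim\frac{d^2+\|\bm v\|^2}{\lambda}+\log\frac4\delta,\qquad \|\bm v\|^2\le\sup|f|^2+\gamma\sup|g|^2 .
\end{equation}
From now on we suppose that Assumptions \ref{ass:act} and \ref{ass:gram} hold, and that
\begin{equation}\label{eq:standing}
0<\eta\kappa\le2-\eps,\qquad \zeta:=\frac{\beta R}{\sqrt\lambda}\le10^{-4}\eps^3 .
\end{equation}
The second condition has the form $m\ge C_\eps H^2R^2/\lambda$. We also set
\[
\vartheta=\eps^2/100,\qquad \lambda_-=(1-\vartheta)\lambda,\qquad \kappa_+=(1+\vartheta)\kappa,\qquad \mu=2-\eta\kappa_+\ge\eps/2 .
\]

\begin{lemma}\label{lem:init}
With probability at least $1-\delta$, the following event $\init$ occurs:
\[
\max_k\|\bm w_k(0)\|\le B-1,\qquad
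\Big(1-\frac\vartheta4\Big)G^\infty\preceq G(\theta_0)\preceq\Big(1+\frac\vartheta4\Big)G^\infty,\qquad
\|G(\theta_0)^{-1/2}\br(\theta_0)\|\le R .
\]
\end{lemma}

In the rest of the main text we fix an initialization in $\init$, so that $\P$ and $\E$ refer to the sampling only. Consider the compact convex set
\[
\NN=\Big\{\theta:\ \|\theta-\theta_0\|\le10R,\ \max_k\|\theta^{(k)}-\theta_0^{(k)}\|\le1\Big\},
\]
and let $J_U^{(k)}$ be the block of columns of $J_U$ that belongs to neuron $k$.

\begin{lemma}\label{lem:jac}
For all $\theta,\theta'\in\NN$, $U\in\UU$ and $k\in[m]$,
\[
\|J_U^{(k)}(\theta)\|\le\beta,\quad \|J_U(\theta)-J_U(\theta')\|\le\beta\|\theta-\theta'\|,\quad
\|J_U(\theta)\|^2\le\kappa_+,\quad G(\theta)\succeq\lambda_-\Id .
\]
In particular, $\br_U$ is $\sqrt{\kappa_+}$-Lipschitz on $\NN$, and
\begin{equation}\label{eq:taylor}
\|\br_U(\theta')-\br_U(\theta)-J_U(\theta)(\theta'-\theta)\|\le\tfrac\beta2\|\theta'-\theta\|^2 .
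\end{equation}
\end{lemma}

The next lemma provides nearby solutions of any subset of the equations. For $\cA\subset[n]$, let $\br_\cA$ be the corresponding subvector of $\br$.

\begin{lemma}\label{lem:error}
There is $\theta^\circ\in\NN$ with $\br(\theta^\circ)=0$ and $\|\theta^\circ-\theta_0\|\le2R$. Let
\[
\NN_0=\Big\{\theta:\ \|\theta-\theta^\circ\|\le3R,\ \max_k\|\theta^{(k)}-\theta_0^{(k)}\|\le\tfrac12\Big\}\subset\NN .
\]
For every $\theta\in\NN_0$ and $\cA\subset[n]$, there is $\theta^*\in\NN$ with $\br_\cA(\theta^*)=0$ and $\|\theta-\theta^*\|\le\|\br_\cA(\theta)\|/\sqrt{\lambda_-}$.
\end{lemma}

\section{Convergence Analysis of SGD}\label{sec:sgd}

Let $\FF_t$ be generated by $U_0,\dots,U_{t-1}$. We consider two classes of sampling schemes.

\begin{itemize}
\item[(U)] \emph{Unbiased or residual-based sampling.} For all $t$, we have $\E[\rho_t^2\mid\FF_t]\ge2L(t)$.
\item[(RR)] \emph{Random reshuffling.} Fix positive integers $N_1\le n_1/b_1$ and $N_2\le n_2/b_2$. Whenever $t$ is a multiple of $N_1$, a uniform permutation of $[n_1]$ is drawn. Its first $N_1$ blocks of length $b_1$ are the next $N_1$ interior batches $\II_t,\dots,\II_{t+N_1-1}$. The boundary batches $\JJ_t$ are formed in the same way from $n_2,b_2,N_2$. All permutations are independent, and $\UU$ contains all matrices that can arise.
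\end{itemize}

Class (U) contains the unbiased schemes, those with $\E[U_t\mid\FF_t]=\Id$. By Chebyshev's sum inequality, it also contains the schemes that draw interior and boundary indices with probabilities nondecreasing in $|s_p(\theta_t)|$ and $|h_q(\theta_t)|$, without importance weights. Scheme (RR) need not belong to (U), because the points left at the end of an epoch may carry none of the loss. Set
\[
(N,\chi)=(1,1)\ \text{ for (U)},\qquad (N,\chi)=\big(\max\{N_1,N_2\},\,(1+3\eta\kappa)^2\big)\ \text{ for (RR)}.
\]
Since $\kappa\ge U_{ii}G^\infty_{ii}\ge U_{ii}\lambda$ for all $U\in\UU$ and $i\in[n]$, in both cases we have
\begin{equation}\label{eq:epoch}
N\lambda\le\kappa .
\end{equation}

The first three lemmas are deterministic and hold for every sequence in $\UU$. Let $D_t$ be the distance from $\theta_t$ to the compact set $\{\theta\in\NN:\br(\theta)=0\}$.

\begin{lemma}\label{lem:path}
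Suppose that $\beta P_t\le\frac12$. Then $\theta_0,\dots,\theta_t\in\NN_0$. If $t_0\le t$ and $\theta^*\in\NN$ satisfies $\br_{U_j}(\theta^*)=0$ for $t_0\le j<t$, then
\begin{equation}\label{eq:energy}
\|\theta_t-\theta^*\|^2+\mu W_{t_0,t}\le e^{\beta(P_t-P_{t_0})}\|\theta_{t_0}-\theta^*\|^2 .
\end{equation}
Moreover, $\mu W_{0,t}\le9R^2$, $\beta\eta\rho_t\le6\zeta$, $D_t\le3R$, and
\begin{equation}\label{eq:dist}
\lambda_-D_t^2\le2L(t)\le\kappa_+D_t^2,\qquad D_{t+1}^2\le(1+\beta\eta\rho_t)D_t^2-\mu\eta\rho_t^2 .
\end{equation}
\end{lemma}

Thus the sum of the squares $\rho_j^2$ is bounded along every trajectory. It follows that $P_t$ can grow only like the square root of the elapsed time.

\begin{lemma}\label{lem:drift}
If $\beta P_{t_0}\le\vartheta$, $t\ge t_0$ and $3\zeta\sqrt{\eta\lambda(t-t_0)/\mu}\le\vartheta$, then
\[
\beta(P_t-P_{t_0})\le3\zeta\sqrt{\eta\lambda(t-t_0)/\mu}.
\]
\end{lemma}

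The residuals also control how far a step is from being nonexpansive.

\begin{lemma}\label{lem:expand}
For all $\theta,\theta'\in\NN$ and $U\in\UU$,
\[
\|T_U(\theta)-T_U(\theta')\|\le\big(1+\beta\eta\|\br_U(\theta)\|+\beta\eta\|\br_U(\theta')\|\big)\|\theta-\theta'\| .
\]
\end{lemma}

Now define the stopping time and the delayed events
\[
S=\inf\{t:\beta P_t>\vartheta\},\qquad E_t=\big\{S>\max\{t-N,0\}\big\}.
\]
The events $E_t$ decrease to $\{S=\infty\}$. By \eqref{eq:standing} and \eqref{eq:epoch}, we have $3\zeta\sqrt{\eta\lambda N/\mu}\le6\zeta/\sqrt\eps\le\vartheta$. Hence Lemma \ref{lem:drift} gives
\begin{equation}\label{eq:delay}
\beta P_t\le2\vartheta\quad\text{on }E_t .
\end{equation}
The event $E_t$ does not depend on the last $N$ batches before time $t$, and \eqref{eq:delay} holds whatever these batches are. We may therefore exchange batches within the current epoch without losing any of the preceding estimates. This yields the key comparison between the full and sampled losses.

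\begin{lemma}\label{lem:swap}
Let $\omega=(1-\eps)(2-\eta\kappa)\eta\lambda/\chi$. Under {\rm(U)} or {\rm(RR)}, for every $T\ge1$,
\[
\sum_{t<T}e^{\omega t}\,\E[2L(t)\one_{E_t}]\le\chi\sum_{t<T}e^{\omega t}\,\E[\rho_t^2\one_{E_t}] .
\]
\end{lemma}

\begin{lemma}\label{lem:decay}
In the setting of Lemma \ref{lem:swap},
\[
\sup_{t\ge0}e^{\omega t}\,\E[D_t^2\one_{E_t}]\le D_0^2,\qquad
\eta\sum_{t\ge0}e^{\omega t}\,\E[\rho_t^2\one_{E_t}]\le\frac{2D_0^2}{\eps^2}.
\]
\end{lemma}

By Lemma \ref{lem:drift}, no trajectory is stopped before a time of order $(\zeta^2\eta\lambda)^{-1}$. By Lemma \ref{lem:decay}, the residuals are exponentially small by then. Together these facts give the main result.

\begin{theorem}\label{thm:sgd}
Let Assumptions \ref{ass:act} and \ref{ass:gram} hold, let $\delta,\wt\delta\in(0,1)$ and $\eps\in(0,\frac12]$, and suppose that
\begin{equation}\label{eq:width}
m\ge C_\eps\frac{H^2R^2}{\lambda}\log\frac e{\wt\delta}\qquad\text{and}\qquad0<\eta\le\frac{2-\eps}{\kappa}.
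\end{equation}
Let the sampling satisfy {\rm(U)} or {\rm(RR)}, with any batch sizes, and put
\[
\omega=(1-\eps)(2-\eta\kappa)\,\eta\lambda\ \text{ for {\rm(U)}},\qquad
\omega=(1-\eps)\frac{2-\eta\kappa}{(1+3\eta\kappa)^2}\,\eta\lambda\ \text{ for {\rm(RR)}}.
\]
With probability at least $1-\delta$ over the initialization, the following hold.
\begin{itemize}
\item[(i)] $\P(S<\infty)\le\exp\big(-c_\eps m\lambda/(H^2R^2)\big)\le\wt\delta$.
\item[(ii)] For all $t\ge0$,
\[
\E[L(t)\one_{S=\infty}]\le\frac{2\kappa}\lambda e^{-\omega t}L(0),\qquad\text{and}\qquad
\eta\lambda\sum_{j\ge0}e^{\omega j}\,\E[L(j)\one_{S=\infty}]\le\frac{100}{\eps^2}L(0).
\]
Almost surely on $\{S=\infty\}$, the parameters converge to a point with zero loss.
\item[(iii)] If the sampling is unbiased and $\eta\le\lambda/(2\kappa^2)$, then also $\E[L(t)\one_{S=\infty}]\le(1-\eta\lambda)^tL(0)$.
\end{itemize}
\end{theorem}

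\begin{remark}
Since $H$ is polylogarithmic in $m$, condition \eqref{eq:width} holds for all large $m$. By \eqref{eq:Rworst}, a width of order $\lambda^{-2}\log(1/\wt\delta)$ always suffices. Suppose that the solution has the form $u(\bm x)=\E_{\bm w}[c(\bm w)\sigma(\bm w^\top\wt{\bm x})]$, with $\bm w$ standard Gaussian and $\E_{\bm w}[c^2]<\infty$. The Cauchy--Schwarz inequality then gives $(\bm z^\top\bm v)^2\le\E_{\bm w}[c^2]\,\bm z^\top G^\infty\bm z$ for all $\bm z$. Hence $\bm v^\top(G^\infty)^{-1}\bm v\le\E_{\bm w}[c^2]$, and $\lambda^{-2}$ can be replaced by $n/\lambda$.

With $\eta=1/\kappa$ and $\eps=\frac12$, part (ii) and Markov's inequality show that the loss is reduced by a factor $e_0\in(0,1)$, with probability at least $1-2\wt\delta$, after
\[
O\Big(\frac\kappa\lambda\log\frac{2\kappa}{\lambda e_0\wt\delta}\Big)
\]
iterations. This holds even when each step uses one interior point and one boundary point.
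\end{remark}

\begin{remark}\label{rmk:compare}
Theorem 3.1 of \cite{JinWu} gives the rate $(1-\eta\lambda_\theta/2)^t$ for unbiased sampling, at a width of order $\wt\delta^{-2}\lambda_\theta^{-2}\min\{\lambda_{\bm w},\lambda_{\bm a}\}^{-2}$. In the arXiv version, the stated upper bound on $\eta$ tends to infinity with $m$. The conclusion cannot hold in that whole range, since its right-hand side is negative for $t=1$ and $\eta>2/\lambda_\theta$. The cause is an extra factor $1/m$ in the bound on the squared increment of the residual in the proof of Lemma 3.2 there. Without this factor, that argument requires $\eta$ to be at most of order $\lambda_\theta$. Part (iii) gives the estimate of \cite{JinWu} for steps of this order under the weaker width condition \eqref{eq:width}, and part (ii) extends linear convergence to steps of order one.
\end{remark}

\begin{remark}
For unbiased sampling, the two constants $2$ in Theorem \ref{thm:sgd} are optimal for the linearized iteration $\br_{t+1}=(\Id-\eta G^\infty U_t)\br_t$. If $\UU=\{\Id\}$, this iteration is unstable for $\eta>2/\kappa$. If $\br_0$ is an eigenvector for $\lambda$, then $\E\|\br_t\|^2\ge\|\E\br_t\|^2=(1-\eta\lambda)^{2t}\|\br_0\|^2$, whereas $\omega/(\eta\lambda)\to2$ as $\eps$ and $\eta\kappa$ tend to zero.
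\end{remark}

\section{Arbitrary Sampling Orders}\label{sec:order}

We now make no probabilistic assumption on $(U_t)$. The sequence may be chosen with full knowledge of the initialization and the iterates. For $\Gamma\ge1$ and $\cA\subset[n]$, call a time interval $[t_0,t)$ \emph{$\Gamma$-observing for $\cA$} if
\[
\|\br_\cA(\theta_{t_0})\|^2\le\tfrac12\mu\lambda\Gamma\,W_{t_0,t}.
\]
This property takes the place of Lemma \ref{lem:swap}. For an integer $\tau\ge1$ and $\nu\in(0,1]$, let
\[
\Gamma_1=\frac{5(1+\eta\kappa\tau)^2}{\eps\nu\,\eta\lambda\tau},\qquad
\Gamma_2=\frac4{\eps\eta\lambda}\Big(\frac{25\kappa}\lambda\Big)^n .
\]
Both numbers are at least one.

\begin{lemma}\label{lem:observe}
Let $t_0<t$ and $\beta P_t\le\frac12$.
\begin{itemize}
\item[(i)] If $t-t_0=\tau$ and $\sum_{j=t_0}^{t-1}U_j\succeq\nu\tau\,\Id$, then $[t_0,t)$ is $\Gamma_1$-observing for $[n]$.
\item[(ii)] The interval $[t_0,t)$ is always $\Gamma_2$-observing for the set of indices that it uses.
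\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:blocks}
Let $t_0<t_1<\dots<t_M$ with $\beta P_{t_M}\le\frac12$, and let $[t_0,t_M)$ use only indices in $\cA$. If $[t_j,t_{j+1})$ is $\Gamma$-observing for $\cA$ whenever $0\le j\le M-2$, then
\[
\sum_{j=0}^{M-1}\sqrt{W_{t_j,t_{j+1}}}\le2\sqrt{\Gamma\,W_{t_0,t_M}} .
\]
\end{lemma}

\begin{theorem}\label{thm:order}
Let Assumptions \ref{ass:act} and \ref{ass:gram} hold, and let $\delta\in(0,1)$, $\eps\in(0,\frac12]$ and $0<\eta\le(2-\eps)/\kappa$. Under either width condition below, with probability at least $1-\delta$ over the initialization, the corresponding conclusion holds for all the indicated sequences simultaneously.
\begin{itemize}
\item[(i)] Suppose that $m\ge C_\eps\nu^{-1}(1+\eta\kappa\tau)^2H^2R^2/\lambda$. For every sequence in $\UU$ with $\sum_{t=j\tau}^{(j+1)\tau-1}U_t\succeq\nu\tau\,\Id$ for all $j\ge0$, we have $S=\infty$, the parameters converge, and
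\[
L(t)\le\frac{2\kappa}\lambda\Big(1-\frac1{\Gamma_1}\Big)^{\lfloor t/\tau\rfloor}L(0).
\]
\item[(ii)] Suppose that $m\ge C_\eps(9\Gamma_2)^nH^2R^2/\lambda$. For every sequence in $\UU$, we have $S=\infty$, and the parameters converge to a limit $\theta_\infty$ with $r_i(\theta_\infty)=0$ for every index $i$ that is used infinitely often. If $[0,t)$ contains $K$ disjoint intervals, each using all indices, then
\[
L(t)\le\frac{2\kappa}\lambda\Big(1-\frac1{\Gamma_2}\Big)^{K}L(0).
\]
\end{itemize}
\end{theorem}

\begin{remark}
If $n_1=\tau b_1$ and $n_2=\tau b_2$, part (i) applies with $\nu=1$ to the cyclic order, to a single shuffle, and to permutations chosen adversarially in each epoch. For $\eta\le1/(\kappa\tau)$, it gives the same orders of width and of exponent $\eta\lambda t$ as Theorem \ref{thm:sgd}.

For (RR) with $n_1=N_1b_1$ and $n_2=N_2b_2$, part (i) applies with $\tau=2N$ and $\nu=\frac13$. Indeed, a window of length $\tau\ge2N_i$ contains at least $\lfloor\tau/N_i\rfloor-1\ge\tau/(3N_i)$ complete epochs of length $N_i$. Thus, at a polynomial width, the indicator $\one_{S=\infty}$ can be removed from Theorem \ref{thm:sgd} for this scheme. At the width of part (ii), it can be removed for every scheme.
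\end{remark}

\section{Concluding remarks and discussions}\label{sec:concl}

For wide two-layer PINNs, neither small batches nor sampling without replacement changes the order $\lambda^{-1}$ of the iteration count known for gradient descent. The confidence level of the sampling enters the width only through a logarithm, and it disappears for larger widths. The PDE is used only in Lemmas \ref{lem:init} and \ref{lem:jac} and in the bounds on $\kappa$ and $R$.

Several questions remain. First, for general data the exponent $2$ of $\lambda^{-1}$ in the width is the same as in \cite{Gao}, and we do not show that it is optimal. Second, for large steps the last-iterate bound has the prefactor $\kappa/\lambda$, which is absent from the time-averaged bound and costs a logarithm in the iteration count. Third, the width for unrestricted orders is exponential in $n^2$, and we do not know whether a polynomial width suffices. Finally, we have not treated the $\mathrm{ReLU}^3$ activation, fresh points at every step, or the continuous time model of \cite{JinWu}.

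\appendix

\section{Proofs for section \ref{sec:prelim}}

In this appendix, probabilities and expectations refer to the initialization.

\subsection{Preliminary estimates}\label{app:prelim}

Let $\bm w'$ denote the first $d$ coordinates of $\bm w\in\R^{d+1}$, and define
\[
F_p(\bm w,a)=a\|\bm w'\|^2\sigma''(\bm w^\top\wt{\bm x}_p),\qquad
F_{n_1+q}(\bm w,a)=\sqrt\gamma\,a\,\sigma(\bm w^\top\wt{\bm y}_q).
\]
Then $r_i(\theta)=(n(i)m)^{-1/2}\sum_kF_i(\theta^{(k)})-v_i$. Omitting the arguments of $\sigma$, the gradients are
\[
\nabla F_p=\big(a\|\bm w'\|^2\sigma'''\wt{\bm x}_p+2a\sigma''\cdot(\bm w',0),\ \|\bm w'\|^2\sigma''\big),\qquad
\nabla F_{n_1+q}=\sqrt\gamma\,\big(a\sigma'\wt{\bm y}_q,\ \sigma\big).
\]
The extended points have norm at most $\sqrt2$. Thus, on $\|\bm w\|\le M$ with $M\ge1$, each function $\bm w\mapsto\sigma^{(j)}(\bm w^\top\wt{\bm x})$, $j\le3$, is $\lesssim M^{\ell+1}$ in absolute value and has Lipschitz constant $\lesssim M^\ell$. By the product rule, there is $C_0=C_0(A,\ell,\gamma)$ such that
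\begin{equation}\label{eq:F}
\|\nabla F_i\|\le\frac{C_0M^{\ell+3}}{\sqrt2},\qquad \mathrm{Lip}(\nabla F_i)\le\frac{C_0M^{\ell+3}}{\sqrt2}
\qquad\text{on }\{\|\bm w\|\le M,\ |a|\le2\}.
\end{equation}

For $a=\pm1$, the positive semidefinite matrix
\[
X(\bm w)=\Big[\big(n(i)n(j)\big)^{-1/2}\langle\nabla F_i(\bm w,a),\nabla F_j(\bm w,a)\rangle\Big]_{i,j}
\]
does not depend on the sign, and $G(\theta_0)=\frac1m\sum_kX(\bm w_k(0))$. By \eqref{eq:F}, $\operatorname{tr}X(\bm w)\le C_0^2(1+\|\bm w\|)^{2\ell+6}$. Gaussian moment bounds give $(\E[(\operatorname{tr}X)^2])^{1/2}\lesssim(d+1)^{\ell+3}\le B^{2\ell+6}$. We can therefore fix $C_1\ge C_0$, depending only on $A,\ell,\gamma$, such that
\begin{equation}\label{eq:X}
\big(\E[(\operatorname{tr}X)^2]\big)^{1/2}\le H^2,\qquad \operatorname{tr}X(\bm w)\le H^2\ \text{ for }\|\bm w\|\le B-1 .
\end{equation}

The argument $\bm w^\top\wt{\bm x}$ is a centered Gaussian variable of variance at most $2$, and $\E\|\bm w'\|^8\lesssim d^4$. The Cauchy--Schwarz inequality gives $n(i)G_{ii}^\infty=\E\|\nabla F_i\|^2\lesssim d^2$. By \eqref{eq:U}, $\operatorname{tr}(UG^\infty)\lesssim d^2$ for all $U\in\UU$. Since $\Id\in\UU$, this proves $\lambda\le\kappa\lesssim d^2$ and $n\lambda\lesssim d^2$.

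We use the following standard form of the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}. Let $Y_k$ be finitely many independent positive semidefinite $n\times n$ matrices with $\|Y_k\|\le b$, and let $\Lambda_-$ and $\Lambda_+$ be the extreme eigenvalues of $\sum_k\E Y_k$. For $x\in[0,1]$,
\begin{equation}\label{eq:chernoff}
\P\Big((1-x)\Lambda_-\Id\preceq\sum_kY_k\preceq(1+x)\Lambda_+\Id\Big)\ge1-2n\exp\Big(-\frac{x^2\Lambda_-}{3b}\Big).
\end{equation}

\subsection{Proof of Lemma \ref{lem:init}}

Gaussian concentration gives $\P(\|\bm w\|>B-1)\le(\delta/4m)^2$. Hence the first assertion fails with probability at most $\delta/4$.

Let $\bar X=X\one_{\|\bm w\|\le B-1}$. By \eqref{eq:X} and the Cauchy--Schwarz inequality, $0\preceq G^\infty-\E\bar X\preceq\beta^2\Id$. Apply \eqref{eq:chernoff} with $x=\vartheta/8$ to
\[
Y_k=\frac1m(G^\infty)^{-1/2}\bar X(\bm w_k(0))(G^\infty)^{-1/2}.
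\]
We may take $b=\beta^2/\lambda=\zeta^2/R^2\le\vartheta/8$, and we have $1-b\le\Lambda_-\le\Lambda_+\le1$. Since $\zeta\le\vartheta/100$, the failure probability is at most
\[
2n\exp\Big(-\frac{\vartheta^2R^2}{384\zeta^2}\Big)\le2ne^{-R^2}\le\frac\delta4 .
\]
When the first assertion holds, the truncation has no effect. The second assertion then follows from $(1-\vartheta/8)^2\ge1-\vartheta/4$.

Finally, condition on the hidden weights. We have $\br(\theta_0)=\Psi\bm a-\bm v$, where $\bm a$ is the vector of initial signs and $\Psi=\partial\br/\partial\bm a$. Neither $\Psi$ nor $G(\theta_0)$ depends on $\bm a$, and $\Psi\Psi^\top\preceq G(\theta_0)$. Let $\Pi$ be the orthogonal projection onto the row space of $\Psi$, which has dimension at most $n$. With an independent standard Gaussian vector $\bm z\in\R^m$,
\[
\E e^{\|\Pi\bm a\|^2/4}=\E e^{\langle\Pi\bm z,\bm a\rangle/\sqrt2}\le\E e^{\|\Pi\bm z\|^2/4}\le2^{n/2}.
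\]
So $\|\Pi\bm a\|^2\le2n+4\log(4/\delta)$ except with probability $\delta/4$. On the intersection of the three events,
\[
\|G(\theta_0)^{-1/2}\br(\theta_0)\|^2\le2\|\Pi\bm a\|^2+\frac{2}{1-\vartheta/4}\bm v^\top(G^\infty)^{-1}\bm v\le R^2 .
\]

\subsection{Proof of Lemma \ref{lem:jac}}

On $\NN$, every neuron satisfies $\|\bm w_k\|\le B$ and $|a_k|\le2$. Bounding the spectral norm by the Frobenius norm, and using \eqref{eq:F} and \eqref{eq:U}, we get
\begin{align*}
\|J_U^{(k)}(\theta)\|^2&\le\sum_i\frac{U_{ii}}{n(i)}\,\frac{H^2}{2m}\le\beta^2,\\
\|J_U(\theta)-J_U(\theta')\|^2&\le\sum_i\frac{U_{ii}}{n(i)}\,\frac{H^2}{2m}\sum_k\|\theta^{(k)}-\theta'^{(k)}\|^2\le\beta^2\|\theta-\theta'\|^2 .
\end{align*}
In particular, $\|J_U(\theta)-J_U(\theta_0)\|\le10\zeta\sqrt\lambda\le\vartheta\sqrt\lambda/10$. By Lemma \ref{lem:init} and $\lambda\le\kappa$, it follows that $\|J_U(\theta)\|\le(1+\vartheta/4)\sqrt\kappa$, and that $\|J(\theta)^\top\bm z\|\ge(1-\vartheta/2)\sqrt\lambda\|\bm z\|$ for all $\bm z\in\R^n$. Squaring gives the other two bounds. The last two assertions follow by integrating along segments in the convex set $\NN$.

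\subsection{Proof of Lemma \ref{lem:error}}

The case $\cA=\emptyset$ is trivial. We first construct $\theta^*$ under the conditions
\begin{equation}\label{eq:small}
\|\theta-\theta_0\|\le5R,\qquad\max_k\|\theta^{(k)}-\theta_0^{(k)}\|\le\tfrac12,\qquad\|\br_\cA(\theta)\|\le3R\sqrt{\lambda_-}.
\end{equation}
Let $J_\cA$ consist of the rows of $J$ indexed by $\cA$. On $\NN$ we have $J_\cA J_\cA^\top\succeq\lambda_-\Id$, so the differential equation
\[
\dot\psi=-J_\cA(\psi)^\top\big(J_\cA(\psi)J_\cA(\psi)^\top\big)^{-1}\br_\cA(\theta),\qquad\psi(0)=\theta,
\]
has a Lipschitz right-hand side there. The speed of $\psi$ is at most $\|\br_\cA(\theta)\|/\sqrt{\lambda_-}\le3R$. The speed of each neuron is at most $\beta\|\br_\cA(\theta)\|/\lambda_-\le4\zeta<\frac12$. Hence the solution exists on $[0,1]$ and stays in the interior of $\NN$. It satisfies $\br_\cA(\psi(x))=(1-x)\br_\cA(\theta)$, so $\theta^*=\psi(1)$ has the required properties.

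Now let $\theta^\sharp=\theta_0-J(\theta_0)^\top G(\theta_0)^{-1}\br(\theta_0)$. By Lemma \ref{lem:init}, $\|\theta^\sharp-\theta_0\|\le R$, and each neuron is displaced by at most $\beta R/\sqrt{\lambda_-}\le2\zeta$. By \eqref{eq:taylor}, $\|\br(\theta^\sharp)\|\le\beta R^2/2\le R\sqrt{\lambda_-}$. The construction above with $\cA=[n]$ gives a zero $\theta^\circ\in\NN$ of $\br$ within distance $R$ of $\theta^\sharp$.

Finally, let $\theta\in\NN_0$. If $\|\br_\cA(\theta)\|\le3R\sqrt{\lambda_-}$, then \eqref{eq:small} holds. Otherwise we take $\theta^*=\theta^\circ$.

\section{Proofs for section \ref{sec:sgd}}

\subsection{Proof of Lemma \ref{lem:path}}

Let $\theta,\theta^*\in\NN$ with $\br_U(\theta^*)=0$, and put $\rho=\|\br_U(\theta)\|$. By \eqref{eq:taylor},
\[
\langle\br_U(\theta),J_U(\theta)(\theta-\theta^*)\rangle\ge\rho^2-\tfrac\beta2\rho\|\theta-\theta^*\|^2 .
\]
Also $\|J_U(\theta)^\top\br_U(\theta)\|^2\le\kappa_+\rho^2$. Expanding the square therefore gives
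\begin{equation}\label{eq:onestep}
\|T_U(\theta)-\theta^*\|^2\le(1+\beta\eta\rho)\|\theta-\theta^*\|^2-\mu\eta\rho^2 .
\end{equation}
Thus, whenever $\theta_j\in\NN$ and $\br_{U_j}(\theta^*)=0$,
\begin{equation}\label{eq:telescope}
e^{-\beta P_{j+1}}\big(\|\theta_{j+1}-\theta^*\|^2+\mu\eta\rho_j^2\big)\le e^{-\beta P_j}\|\theta_j-\theta^*\|^2 .
\end{equation}

We have $\theta_0\in\NN_0$. Suppose that $\theta_0,\dots,\theta_j\in\NN_0$ with $j<t$. Then \eqref{eq:telescope} with $\theta^*=\theta^\circ$ gives $\|\theta_{j+1}-\theta^\circ\|^2\le4e^{1/2}R^2\le9R^2$. In each step $i\le j$, every neuron moves by at most $\beta\eta\rho_i$, so its total displacement is at most $\beta P_{j+1}\le\frac12$. Hence $\theta_{j+1}\in\NN_0$, which completes the induction.

Summing \eqref{eq:telescope} over $t_0\le j<t$ and using $P_{j+1}\le P_t$ gives \eqref{eq:energy}. The choice $t_0=0$, $\theta^*=\theta^\circ$ gives $\mu W_{0,t}\le9R^2$. Further, $D_t\le\|\theta_t-\theta^\circ\|\le3R$ and $\rho_t\le3R\sqrt{\kappa_+}$. Consequently $\beta\eta\rho_t\le3\zeta\eta\sqrt{\lambda\kappa_+}\le6\zeta$.

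The lower bound on $L(t)$ in \eqref{eq:dist} is Lemma \ref{lem:error} with $\cA=[n]$, and the upper bound is the Lipschitz property of $\br$. The recursion for $D_t$ is \eqref{eq:onestep}, with $\theta^*$ a zero of $\br$ in $\NN$ closest to $\theta_t$.

\subsection{Proof of Lemma \ref{lem:drift}}

We use induction on $t$, the case $t=t_0$ being trivial. If the assertion holds at time $t-1$, then $\beta P_{t-1}\le2\vartheta$. Lemma \ref{lem:path} gives $\beta P_t\le2\vartheta+6\zeta\le\frac12$, so that lemma applies at time $t$ too. By the Cauchy--Schwarz inequality,
\[
\beta(P_t-P_{t_0})\le\beta\sqrt{\eta(t-t_0)W_{0,t}}\le3\beta R\sqrt{\eta(t-t_0)/\mu}=3\zeta\sqrt{\eta\lambda(t-t_0)/\mu}.
\]

\subsection{Proof of Lemma \ref{lem:expand}}

Let $\rho=\|\br_U(\theta)\|$ and $\rho'=\|\br_U(\theta')\|$. By symmetry we may assume $\rho\le\rho'$. With $\bm e=\theta-\theta'$ and $\bm z=\br_U(\theta)-\br_U(\theta')$,
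\[
T_U(\theta)-T_U(\theta')=\big(\bm e-\eta J_U(\theta')^\top\bm z\big)-\eta\big(J_U(\theta)-J_U(\theta')\big)^\top\br_U(\theta).
\]
The last term has norm at most $\beta\eta\rho\|\bm e\|\le\frac12\beta\eta(\rho+\rho')\|\bm e\|$. By \eqref{eq:taylor}, $\|J_U(\theta')\bm e-\bm z\|\le\frac\beta2\|\bm e\|^2$. Hence
\[
\|\bm e-\eta J_U(\theta')^\top\bm z\|^2\le(1+\beta\eta\|\bm z\|)\|\bm e\|^2-\mu\eta\|\bm z\|^2
\le\big(1+\tfrac12\beta\eta(\rho+\rho')\big)^2\|\bm e\|^2 .
\]
The triangle inequality completes the proof.

\subsection{Proof of Lemma \ref{lem:swap}}

Under (U), the inequality holds term by term, since $E_t\in\FF_t$. Consider (RR). For $\II\subset[n_1]$, put
\[
\xi(\theta,\II)=\Big(\frac{n_1}{b_1}\sum_{p\in\II}s_p(\theta)^2\Big)^{1/2},\qquad\xi_t=\xi(\theta_t,\II_t).
\]
Thus $\xi_t^2$ is the interior part of $\rho_t^2$. Fix $t$, and let $t_0=N_1\lfloor t/N_1\rfloor$ be the start of the current interior epoch.

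\emph{Indices not yet used.} Given $\FF_t$, the batch $\II_t$ is a uniform subset of size $b_1$ of the $n_1-(t-t_0)b_1$ indices not yet used in this epoch. Since $\theta_t$ and $E_t$ are $\FF_t$-measurable,
\begin{equation}\label{eq:split}
\E[\|\bm s(\theta_t)\|^2\one_{E_t}]=\Big(1-\frac{(t-t_0)b_1}{n_1}\Big)\E[\xi_t^2\one_{E_t}]
+\frac{b_1}{n_1}\sum_{j=t_0}^{t-1}\E[\xi(\theta_t,\II_j)^2\one_{E_t}].
\end{equation}

\emph{Indices already used.} Fix $t_0\le j<t$. Exchange $\II_j$ and $\II_t$, and keep all other interior batches and all boundary batches. Mark the quantities of the resulting run with a prime. The primed sequence of batches has the same law as the original one. The event $E_t$ depends only on batches at times less than $\max\{t-N,0\}\le j$, so $E_t'=E_t$. On this event, \eqref{eq:delay} applies to both runs. Hence $\beta P_t,\beta P_t'\le2\vartheta$, and both runs stay in $\NN_0$ up to time $t$.

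We have $\theta_j=\theta_j'$, and the boundary parts of the two gradients at step $j$ coincide. The interior rows of $J_U$ form a matrix of norm at most $\sqrt{\kappa_+}$, so
\[
\|\theta_{j+1}-\theta_{j+1}'\|\le\eta\sqrt{\kappa_+}\,(\xi_j+\xi_j').
\]
The two runs use the same batches at steps $j+1,\dots,t-1$. By Lemma \ref{lem:expand},
\[
\|\theta_t-\theta_t'\|\le e^{\beta P_t+\beta P_t'}\|\theta_{j+1}-\theta_{j+1}'\|\le e^{4\vartheta}\eta\sqrt{\kappa_+}\,(\xi_j+\xi_j').
\]
The function $\xi(\cdot,\II_j)$ is $\sqrt{\kappa_+}$-Lipschitz on $\NN$, and $\xi(\theta_t',\II_j)=\xi_t'$. Therefore, on $E_t$,
\[
\xi(\theta_t,\II_j)\le\xi_t'+K\,\frac{\xi_j+\xi_j'}2,\qquad\text{where }K:=\tfrac52\eta\kappa\ge2e^{4\vartheta}\eta\kappa_+ .
\]
We square this, use $(x+Ky)^2\le(1+K)(x^2+Ky^2)$, and take expectations. Since the two runs have the same law and $E_t'=E_t\subset E_j$,
\[
\E[\xi(\theta_t,\II_j)^2\one_{E_t}]\le(1+K)\big(\E[\xi_t^2\one_{E_t}]+K\,\E[\xi_j^2\one_{E_j}]\big).
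\]

\emph{Summation.} Inserting this in \eqref{eq:split} and using $b_1/n_1\le1/N_1$ gives
\[
\E[\|\bm s(\theta_t)\|^2\one_{E_t}]\le(1+K)\Big(\E[\xi_t^2\one_{E_t}]+\frac K{N_1}\sum_{j=t_0}^{t-1}\E[\xi_j^2\one_{E_j}]\Big).
\]
Multiply by $e^{\omega t}$ and sum over $t<T$. Each $j$ occurs in the inner sum for fewer than $N_1$ values of $t$, and these satisfy $t-j<N$. Hence
\[
\sum_{t<T}e^{\omega t}\E[\|\bm s(\theta_t)\|^2\one_{E_t}]\le(1+K)(1+Ke^{\omega N})\sum_{t<T}e^{\omega t}\E[\xi_t^2\one_{E_t}].
\]
By \eqref{eq:epoch}, $\omega N\le2\eta\kappa/(1+3\eta\kappa)^2\le\frac16$. Since $\frac52e^{1/6}<3$, the factor on the right is at most $\chi$. The same argument applies to $\bm h$, with boundary batches exchanged instead. Adding the two inequalities proves the lemma.

\subsection{Proof of Lemma \ref{lem:decay}}

On $E_t$, Lemma \ref{lem:path} applies by \eqref{eq:delay}. Since $D_t\le3R$,
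\[
\beta\rho_tD_t^2\le3\zeta\rho_t\sqrt\lambda D_t\le2\zeta(\rho_t^2+\lambda D_t^2).
\]
So \eqref{eq:dist} gives $D_{t+1}^2\le(1+2\zeta\eta\lambda)D_t^2-(\mu-2\zeta)\eta\rho_t^2$ on $E_t$. Put
\[
V_t=e^{\omega t}\E[D_t^2\one_{E_t}],\qquad Q_t=e^{\omega t}\E[\rho_t^2\one_{E_t}].
\]
Using $E_{t+1}\subset E_t$ and $1\le e^{-\omega}+\omega$, we obtain
\[
e^{-\omega}V_{t+1}\le e^{-\omega}V_t+(\omega+2\zeta\eta\lambda)V_t-(\mu-2\zeta)\eta Q_t .
\]
By \eqref{eq:dist} and Lemma \ref{lem:swap}, $\sum_{t<T}V_t\le(\chi/\lambda_-)\sum_{t<T}Q_t$. Summation over $t<T$ therefore yields
\[
e^{-\omega}V_T+c_*\eta\sum_{t<T}Q_t\le e^{-\omega}D_0^2,\qquad
c_*=\mu-2\zeta-\frac{(1-\eps)(2-\eta\kappa)+2\zeta\chi}{1-\vartheta}.
\]
Now $\mu\ge2-\eta\kappa-2\vartheta$, $\chi\le49$ and $(1-\vartheta)^{-1}\le1+2\vartheta$. Together with \eqref{eq:standing}, these give
\[
c_*\ge\eps(2-\eta\kappa)-6\vartheta-102\zeta\ge\eps^2/2 .
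\]
Both assertions follow, since $T$ is arbitrary.

\subsection{Proof of Theorem \ref{thm:sgd}}

For $C_\eps$ large enough, \eqref{eq:width} implies \eqref{eq:standing}. By Lemma \ref{lem:init}, the event $\init$ has probability at least $1-\delta$, and we work on it. Note that $D_0\le2R$ and $\eps\eta\lambda/98\le\omega\le1$.

(i) Let $T_0=\lfloor\mu\vartheta^2/(36\zeta^2\eta\lambda)\rfloor$. Lemma \ref{lem:drift} with $t_0=0$ gives $\beta P_{T_0}\le\vartheta/2$ for every sequence of batches. If $S<\infty$, then $S>T_0$ and $E_t$ holds for all $t<S$. In that case
\[
\beta\eta\sum_{t\ge T_0}\rho_t\one_{E_t}\ge\beta(P_S-P_{T_0})>\vartheta/2 .
\]
By Markov's inequality, the Cauchy--Schwarz inequality and Lemma \ref{lem:decay},
\begin{align*}
\P(S<\infty)&\le\frac{2\beta}\vartheta\Big(\eta\sum_{t\ge0}e^{\omega t}\E[\rho_t^2\one_{E_t}]\Big)^{1/2}\Big(\eta\sum_{t\ge T_0}e^{-\omega t}\Big)^{1/2}\\
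&\le\frac{2\beta}\vartheta\cdot\frac{\sqrt8R}\eps\cdot\Big(\frac{2\eta}\omega\Big)^{1/2}e^{-\omega T_0/2}\le C_\eps\zeta\,e^{-\omega T_0/2}.
\end{align*}
Moreover, $\omega T_0\ge\eps\mu\vartheta^2/(98\cdot36\,\zeta^2)-1$. Thus $\P(S<\infty)\le e^{-c_\eps/\zeta^2}$ once $\zeta$ is below a constant depending only on $\eps$. Since $\zeta^{-2}=m\lambda/(H^2R^2)$, part (i) follows when the constant in \eqref{eq:width} is large enough.

(ii) We have $\{S=\infty\}\subset E_t$, and $D_0^2\le2L(0)/\lambda_-$ by \eqref{eq:dist}. Lemmas \ref{lem:decay} and \ref{lem:swap} give
\[
\E[L(t)\one_{E_t}]\le\frac{\kappa_+}2e^{-\omega t}D_0^2\le\frac{2\kappa}\lambda e^{-\omega t}L(0),\qquad
\eta\sum_{j\ge0}e^{\omega j}\E[L(j)\one_{E_j}]\le\frac{\chi D_0^2}{\eps^2}\le\frac{100L(0)}{\eps^2\lambda}.
\]
On $\{S=\infty\}$ we have $\sum_t\|\theta_{t+1}-\theta_t\|\le\sqrt{\kappa_+}\,\vartheta/\beta$, so the parameters converge. The second estimate shows that $L(t)\to0$ almost surely on this event.

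(iii) On $\{S>t\}\in\FF_t$ we have $\beta P_{t+1}\le\vartheta+6\zeta\le\frac12$, so $\theta_t,\theta_{t+1}\in\NN_0$. Put $\bm e=\theta_{t+1}-\theta_t$. By Lemma \ref{lem:jac},
\[
2L(t+1)\le2L(t)+2\langle J(\theta_t)^\top\br(\theta_t),\bm e\rangle+\big(\beta\|\br(\theta_t)\|+\kappa_+\big)\|\bm e\|^2 .
\]
Here $\beta\|\br(\theta_t)\|\le3\beta R\sqrt{\kappa_+}\le3\zeta\kappa_+$. Unbiasedness gives
\[
\E[\bm e\mid\FF_t]=-\eta J(\theta_t)^\top\br(\theta_t),\qquad\E[\|\bm e\|^2\mid\FF_t]\le2\eta^2\kappa_+L(t).
\]
Since $(1+3\zeta)\kappa_+^2\le\frac32\kappa^2$ and $\eta\kappa^2\le\lambda/2$, on $\{S>t\}$ we obtain
\[
\E[L(t+1)\mid\FF_t]\le\big(1-2\eta\lambda_-+\tfrac32\eta^2\kappa^2\big)L(t)\le(1-\eta\lambda)L(t).
\]
By induction, $\E[L(t)\one_{S>t}]\le(1-\eta\lambda)^tL(0)$.

\section{Proofs for section \ref{sec:order}}

We begin with a consequence of Lemmas \ref{lem:error} and \ref{lem:path}. Suppose that $\beta P_t\le\frac12$ and that $[t_0,t)$ uses only indices in $\cA$. Choose $\theta^*$ by Lemma \ref{lem:error} for the point $\theta_{t_0}$ and the set $\cA$. The right-hand side of \eqref{eq:energy} is then at most $2\|\br_\cA(\theta_{t_0})\|^2/\lambda$. With the triangle inequality, this gives
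\begin{equation}\label{eq:sub}
\|\theta_t-\theta_{t_0}\|\le\frac{3\|\br_\cA(\theta_{t_0})\|}{\sqrt\lambda},\qquad
W_{t_0,t}\le\frac{2\|\br_\cA(\theta_{t_0})\|^2}{\mu\lambda}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:observe}}

For $t_0\le j<t$, the Lipschitz property of $\br_{U_j}$ gives
\begin{equation}\label{eq:back}
\|\br_{U_j}(\theta_{t_0})\|\le\rho_j+\sqrt{\kappa_+}\,\|\theta_j-\theta_{t_0}\| .
\end{equation}
Write $W=W_{t_0,t}$.

(i) We have $\|\theta_j-\theta_{t_0}\|\le\sqrt{\kappa_+}(P_t-P_{t_0})\le\sqrt{\kappa_+\eta\tau W}$. By \eqref{eq:back} and Minkowski's inequality,
\[
\sqrt{\nu\tau}\,\|\br(\theta_{t_0})\|\le\Big(\sum_{j=t_0}^{t-1}\|\br_{U_j}(\theta_{t_0})\|^2\Big)^{1/2}\le(1+\eta\kappa_+\tau)\sqrt{W/\eta}.
\]
The assertion follows from $\mu\ge\eps/2$ and $(1+\vartheta)^2\le\frac54$.

(ii) Let $\cA_j$ be the set of indices used in $[t_0,j)$, and let $z_j=\|\br_{\cA_j}(\theta_{t_0})\|$. Then $z_{t_0}=0$. If step $j$ uses no new index, then $z_{j+1}=z_j$. Otherwise, since the nonzero entries of $U_j$ are at least one, \eqref{eq:back} and \eqref{eq:sub} give
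\[
z_{j+1}\le z_j+\|\br_{U_j}(\theta_{t_0})\|\le\big(1+3\sqrt{\kappa_+/\lambda}\big)z_j+\rho_j\le5\sqrt{\kappa/\lambda}\,z_j+\sqrt{W/\eta}.
\]
The second case occurs at most $n$ times. Summing the geometric series yields
\[
z_t^2\le(25\kappa/\lambda)^n\,W/\eta\le\tfrac12\mu\lambda\Gamma_2W .
\]

\subsection{Proof of Lemma \ref{lem:blocks}}

Let $w_j=W_{t_j,t_{j+1}}$ and $Z_j=W_{t_j,t_M}$, so that $w_j=Z_j-Z_{j+1}$. For $j\le M-2$, \eqref{eq:sub} and the observing property give $Z_j\le\Gamma w_j$. This also holds for $j=M-1$, because $\Gamma\ge1$. If $Z_j>0$, then
\[
\sqrt{w_j}\le\sqrt\Gamma\,\frac{Z_j-Z_{j+1}}{\sqrt{Z_j}}\le2\sqrt\Gamma\big(\sqrt{Z_j}-\sqrt{Z_{j+1}}\big).
\]
The inequality between the outer terms is trivial if $Z_j=0$. Summing over $j$ proves the lemma.

\subsection{Proof of Theorem \ref{thm:order}}

Either width condition implies \eqref{eq:standing}, and we work on $\init$. Everything below is deterministic.

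\emph{The stopping time is infinite.} Suppose that $S<\infty$. Lemma \ref{lem:path} gives $\beta P_S\le\vartheta+6\zeta\le\frac12$, and hence $W_{0,S}\le9R^2/\mu$.

In case (i), cut $[0,S)$ into consecutive intervals of length $\tau$, the last one possibly shorter. By the Cauchy--Schwarz inequality and Lemmas \ref{lem:observe}(i) and \ref{lem:blocks},
\[
\beta P_S\le2\beta\sqrt{\eta\tau\Gamma_1W_{0,S}}\le C_\eps\,\nu^{-1/2}(1+\eta\kappa\tau)\,\zeta .
\]

In case (ii), we claim that every interval $[t_0,t)\subset[0,S)$ using at most $k$ indices satisfies
\begin{equation}\label{eq:length}
P_t-P_{t_0}\le(9\Gamma_2)^{k/2}\sqrt{\eta W_{t_0,t}} .
\end{equation}
For $k=0$ both sides vanish. Assume the claim for $k-1$, and let the interval use exactly the indices in $\cA$, with $|\cA|=k$. Starting at $t_0$, cut it into consecutive shortest blocks that use all of $\cA$, followed possibly by one block that does not. Without its last step, each block uses at most $k-1$ indices.

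Consider one block. Let $w''$ be the contribution of its last step to $W_{t_0,t}$, and $w'$ the contribution of its other steps. By the induction hypothesis, the increase of $P$ over the block is at most
\[
(9\Gamma_2)^{(k-1)/2}\sqrt{\eta w'}+\sqrt{\eta w''}\le(9\Gamma_2)^{(k-1)/2}\sqrt{2\eta(w'+w'')}.
\]
By Lemma \ref{lem:observe}(ii), all blocks except possibly the last are $\Gamma_2$-observing for $\cA$. Summing with Lemma \ref{lem:blocks} and using $2\sqrt2\le3$ proves \eqref{eq:length}. Taking $k=n$, and using $\eta\lambda\le2$, we obtain
\[
\beta P_S\le3\zeta(9\Gamma_2)^{n/2}\sqrt{\eta\lambda/\mu}\le C_\eps(9\Gamma_2)^{n/2}\zeta .
\]

In each case, the width condition with a sufficiently large constant gives $\beta P_S\le\vartheta$. This contradicts the definition of $S$, so $S=\infty$.

\emph{Convergence.} Now $\sum_t\rho_t<\infty$, so $\sum_t\|\theta_{t+1}-\theta_t\|<\infty$ and the parameters converge to some $\theta_\infty$. If step $t$ uses $i$, then $|r_i(\theta_t)|\le\rho_t$. Hence $r_i(\theta_\infty)=0$ for every index used infinitely often.

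\emph{Rate.} Let $\Phi_t=e^{-\beta P_t}D_t^2$. By \eqref{eq:dist} and $\beta P_t\le\vartheta$,
\[
\Phi_t\le\Phi_{t_0}-e^{-\vartheta}\mu W_{t_0,t}\qquad\text{for all }t_0\le t .
\]
In particular, $\Phi_t$ is nonincreasing. If $[t_0,t)$ is $\Gamma$-observing for $[n]$, then
\[
\mu W_{t_0,t}\ge\frac{2\|\br(\theta_{t_0})\|^2}{\lambda\Gamma}\ge\frac{2(1-\vartheta)}\Gamma\Phi_{t_0},
\]
and so $\Phi_t\le(1-1/\Gamma)\Phi_{t_0}$. Consequently, if $[0,t)$ contains $K$ disjoint intervals of this kind, then
\[
L(t)\le\frac{\kappa_+e^\vartheta}2\Phi_t\le\frac{\kappa_+e^\vartheta}{\lambda_-}\Big(1-\frac1\Gamma\Big)^KL(0)\le\frac{2\kappa}\lambda\Big(1-\frac1\Gamma\Big)^KL(0).
\]
The two rates now follow from the two parts of Lemma \ref{lem:observe}.

\end{document}
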